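\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[The Spectral Gap from a Noisy Trajectory]{Estimating the Spectral
Gap of a Reversible Markov Chain\\ from a Noisy Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Levin and Peres showed that the spectral gap $\gamma$ of a reversible
Markov chain can be estimated to small relative error from
$\tilde O(\frac{1}{\gamma\pi_\star})$ steps, where $\pi_\star$ is the
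least stationary probability. We ask how much observation noise can be
tolerated at this length. Suppose that each state is seen through an
unknown memoryless channel, which transmits the slowest mode of the chain
with correlation at least $\rho$. We show that
$\tilde O\bigl(\frac1p(\frac1\gamma+\frac{\gamma}{\rho^4})\bigr)$ steps
suffice, where $p$ is the least stationary probability of a state or an
output symbol. For the symmetric channel and nearly uniform stationary
distributions, this is optimal up to a constant factor when
$\rho^2\ge\gamma$, and up to one logarithm otherwise. In particular, all
but a $\sqrt\gamma$ fraction of the trajectory can be replaced by random
states without changing the order of the number of steps required.
\end{abstract}
\maketitle

\section{Introduction}

Let $\{X_s\}$ be an irreducible and reversible Markov chain on a set $\X$
of $n$ states. Write $P$ for its transition matrix, $\pi$ for its
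stationary distribution, and $\pi_\star=\min_x\pi(x)$. Following
\cite{LP}, we assume throughout that $P$ has no negative eigenvalues. If
$\lambda$ denotes the second largest eigenvalue, then $\gamma=1-\lambda$
is the \emph{spectral gap}.

The problem of estimating $\gamma$ from one trajectory, with $P$ unknown,
was taken up by Hsu, Kontorovich, and Szepesv\'ari \cite{HKS}. Levin and
Peres \cite{LP} proved that $\tilde O(\frac1{\gamma\pi_\star})$ steps give
a small relative error.\footnote{The notation $\tilde O$ hides logarithmic
factors. The letters $c$ and $C$ denote positive absolute constants, whose
values may change from one occurrence to the next.} In the other
direction, order $n\log n/\gamma$ steps are needed even for lazy chains
with $\pi_\star\ge\frac1{2n}$; see \cite[Theorem 3.2]{HKLPS}. Non-reversible
chains are treated in \cite{WK}. In all of this work the states are
observed exactly.

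The estimate of \cite{LP} is computed from the skipped chain $\{X_{As}\}$,
for a data-dependent $A$ of order $1/\gamma$. Most of the trajectory is
therefore redundant. Can the redundancy be used to correct errors? That
is, how many of the observations can be wrong before a longer trajectory
is needed?

Let $\Y$ be a set of $m$ symbols, and let $W$ be an unknown stochastic
matrix indexed by $\X\times\Y$, the \emph{channel}. We observe only
$Y_1,\dots,Y_t$, where given the chain the $Y_s$ are independent and $Y_s$
has law $W(X_s,\cdot)$. Put
\[
\nu=\pi W,\qquad p=\min\Bigl\{\pi_\star,\ \min_y\nu(y)\Bigr\},
\]
and assume that $p>0$. A channel may hide the slowest mode altogether, so
some hypothesis is required. For $0<\rho\le1$, call the gap
\emph{$\rho$-visible} if there is a function $g_\star$ on $\Y$ such that
\begin{equation}\label{Eq:Vis}
PWg_\star=\lambda Wg_\star,\qquad \|Wg_\star\|_\pi=1,\qquad
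\|g_\star\|_\nu\le1/\rho ,
\end{equation}
where the norms are those of $L^2(\pi)$ and $L^2(\nu)$. Thus a normalized
second eigenfunction has an unbiased estimator, based on one symbol, with
variance at most $\rho^{-2}$. If $W$ has rank $n$, this holds with $\rho$
the least singular value of $W:L^2(\nu)\to L^2(\pi)$. We prove:

\begin{thm}\label{Thm:Upper}
Fix $\ep,\delta\in(0,1)$ and $\rho\in(0,1]$. There is an estimator
$\tilde\gamma$, depending only on $Y_1,\dots,Y_t$, $\ep$, and $\rho$, with
the following property. If $\gamma\le1/2$, the gap is $\rho$-visible, and
\begin{equation}\label{Eq:t}
t\ \ge\ \frac{C}{p\,\ep^2}\Bigl(\frac1\gamma+\frac{\gamma}{\rho^4}\Bigr)
\log\frac{n+m}{\delta},
\end{equation}
then, from any initial state, $\gamma\le\tilde\gamma\le(1+\ep)\gamma$ with
probability at least $1-\delta$.
\end{thm}

Without noise, $\rho=1$ and $p=\pi_\star$, and \eqref{Eq:t} is the bound of
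\cite{LP} with a single logarithm. The point is that it keeps the same
order for all $\rho\ge\sqrt\gamma$.

The basic example is the \emph{symmetric channel}, which keeps the state
with probability $\rho$ and otherwise replaces it by a uniformly random
state. If $\pi$ is uniform, then $p=1/n$ and the gap is $\rho$-visible.
Our second result shows that the term $\gamma/\rho^4$ is needed here, even
if the channel is known.

\begin{thm}\label{Thm:Lower}
Let $n$ be even, let $\gamma\in(0,1/2]$, and let $W$ be the symmetric
channel with parameter $\rho$. There is a finite family of reversible
chains, each with uniform stationary distribution, no negative
eigenvalues, and gap $\gamma$, with the following property. Pick a member
uniformly at random and start it from $\pi$. If $A\ge1$ is an integer and
\[
t\le\frac{A^2n\gamma}{20\rho^4},
\]
then $\{Y_{As}\}_{1\le s\le t/A}$ is within total-variation distance $1/8$
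of a sequence of independent uniform symbols.
\end{thm}

Take $A=1$, and apply this with the gaps $\gamma$ and $2\gamma$. No test
separates the two families with worst-case error probability below $3/8$
unless $t>n\gamma/(20\rho^4)$. The noiseless lower bound also applies, since
noise can be simulated. Theorem~\ref{Thm:Upper} covers the chains in both
lower bounds.\footnote{Suppose $\pi_\star\ge\frac1{2n}$, let $\phi$ be a
normalized second eigenfunction, and let $\bar\phi$ be its uniform average.
For the symmetric channel $\frac1{2n}\le\nu\le2\pi$. The function
$g_\star=(\phi-(1-\rho)\bar\phi)/\rho$ satisfies $Wg_\star=\phi$ and
$\|g_\star\|_\nu^2=\rho^{-2}\operatorname{Var}_\nu\phi\le2\rho^{-2}$. So the
gap is $(\rho/\sqrt2)$-visible.} Thus, for even $n\ge4$ and $\gamma\le1/4$,
let $t_\star$ be the number of steps needed through the symmetric channel,
with $\ep=\delta=1/5$, in the worst case over chains with
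$\pi_\star\ge\frac1{2n}$ and gap in $[\gamma,2\gamma]$. Then
\begin{equation}\label{Eq:Minimax}
c\,n\Bigl(\frac{\log n}{\gamma}+\frac{\gamma}{\rho^4}\Bigr)
\ \le\ t_\star\ \le\
C\,n\log n\Bigl(\frac1\gamma+\frac\gamma{\rho^4}\Bigr).
\end{equation}
For $\rho\ge\sqrt\gamma$ the two sides agree up to a constant. For smaller
$\rho$ they differ by at most a factor of order $\log n$, which we do not
remove. Once $\rho^4$ is well below $\gamma^2/\log n$, the noise makes the
problem harder, and it is then the slower chains that are easier to study.
Theorem~\ref{Thm:Lower} also shows that skipping cannot give this
tolerance: with $A$ of order $1/\gamma$, any estimator based on
$\{Y_{As}\}$ needs order $n/(\gamma\rho^4)$ steps.

The proof of Theorem~\ref{Thm:Upper} replaces skipping by averaging over
blocks of length $A$. Comparing the correlations of the averages at lags
$A$ and $2A$ removes the channel and leaves $\lambda^A$. We find $A$ by a
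version of the doubling search of \cite{LP}, started at $\rho^{-2}$ and run
in either direction. The main step is to show that the empirical
correlations have small error \emph{relative to the second moment of a
block average}, for all test functions at once. This allows for many slow
modes, for slow modes carried by a few rare states, and for channels that
transmit some modes much better than others.

The closest earlier work concerns two hidden states. Zhang and Weinberger
\cite{ZW} use block averages to estimate the mean in a symmetric two-state
chain observed in $d$-dimensional Gaussian noise. Their rates change at
signal strengths of order $\sqrt\gamma$ and $(\gamma d/t)^{1/4}$, which are
the counterparts of the thresholds above. They also bound the error in
estimating the flip probability, and Kaddouri and Ndaoud \cite{KN} estimate
it from adjacent block sums. Abraham, Naulet, and Gassiat \cite{ANG} give
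minimax rates for two hidden states with finitely many symbols and a gap
bounded below. Huang, Kakade, Kong, and Valiant \cite{HKKV} prove a lower
bound like Theorem~\ref{Thm:Lower} for constant $\gamma$ and $\rho$. For
general hidden Markov models, rank conditions on the channel are standard
in spectral learning \cite{HKZ}. The extraction of a gap from a generalized
eigenvalue problem at two lags is familiar in physics \cite{LW}. We know of
no earlier bound for a general hidden reversible chain that attains the
noiseless rate.

\section{Proof of Theorem \ref{Thm:Upper}}

Write $\P_x$ and $\P_\pi$ for the laws with $X_0=x$ and $X_0\sim\pi$, and let
$\F_s$ be generated by the states and symbols up to time $s$. We use two
known results. The first is a case of Bernstein's inequality for reversible
chains, and the second is a consequence of Lieb's concavity theorem.

\begin{thm}[\cite{Lez}; see also \cite{Pau}]\label{Thm:Lez}
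For every state $x$, every $a\in(0,1]$, and every $N\ge1$,
\[
\P_\pi\Bigl(\Bigl|\frac1N\sum_{s=0}^{N-1}\one\{X_s=x\}-\pi(x)\Bigr|
>a\pi(x)\Bigr)\le Ce^{-ca^2\pi(x)\gamma N}.
\]
\end{thm}

\begin{thm}[\cite{Tro}]\label{Thm:Tro}
If $M_1,\dots,M_J$ are bounded random symmetric $m\times m$ matrices adapted
to a filtration $\{\mathcal G_j\}$, then
\[
\E\tr\exp\sum_{j=1}^J\Bigl(M_j-\log\E\bigl[e^{M_j}\mid\mathcal G_{j-1}\bigr]
\Bigr)\le m .
\]
\end{thm}

Let $N=\lfloor t/5\rfloor$, and let $A\le N$ be a power of two. For
$g:\Y\to\mathbb R$ put $U_s(g)=\frac1A\sum_{i=1}^Ag(Y_{s+i})$. For $k=0,1,2$,
define the quadratic forms
\[
\widehat S_k(g)=\frac1N\sum_{s=N}^{2N-1}U_s(g)U_{s+kA}(g),\qquad
S_k(g)=\E_\pi\bigl[U_0(g)U_{kA}(g)\bigr].
\]
Write $f=Wg$, so that $\|f\|_\pi\le\|g\|_\nu$. Since
$\E_\pi[g(Y_s)g(Y_{s+d})]=\langle f,P^df\rangle_\pi$ for $d\ge1$, we have
\begin{gather}
S_1(g)=\langle f,\psi(P)f\rangle_\pi,\qquad
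S_2(g)=\langle f,P^A\psi(P)f\rangle_\pi,\label{Eq:S12}\\
S_0(g)=\frac{\|g\|_\nu^2-\|f\|_\pi^2}{A}+\langle f,q(P)f\rangle_\pi,\notag
\end{gather}
where
\[
\psi(z)=z\Bigl(\frac1A\sum_{i=0}^{A-1}z^i\Bigr)^2,\qquad
q(z)=\frac1{A^2}\sum_{i,j=1}^Az^{|i-j|}.
\]
For $z\in[0,1]$, the arithmetic-geometric mean inequality gives
$\psi(z)\ge z^A$. Also,
\[
1\ge q(z)\ge\frac1{1+(A-1)(1-z)}\ge\frac1A .
\]
To see the middle inequality, keep each edge of the path $\{1,\dots,A\}$
independently with probability $z$. Then $q(z)$ is the chance that two
independent uniform vertices are connected. Given that there are $M$
components, this chance is at least $1/M$. Now use
$\E M=1+(A-1)(1-z)$ and Jensen's inequality. Setting $K=I+A(I-P)$, we obtain
\begin{equation}\label{Eq:S0}
\max\Bigl\{\frac{\|g\|_\nu^2}{A},\ \langle f,K^{-1}f\rangle_\pi\Bigr\}
\le S_0(g)\le\|f\|_\pi^2+\frac{\|g\|_\nu^2}{A}.
\end{equation}

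Let $\hat\pi$ be the empirical distribution of $X_N,\dots,X_{2N-1}$, and define
\begin{align*}
H(\eta)&=\bigl\{|\hat\pi(x)-\pi(x)|\le\eta\pi(x)/2\text{ for all }x\bigr\},\\
G(A;\eta)&=\bigl\{|\widehat S_k(g)-S_k(g)|\le\eta S_0(g)
\text{ for all $g$ and $k=0,1,2$}\bigr\}.
\end{align*}

\begin{prop}\label{Prop:Conc}
For every initial state and every $\eta\in(0,1)$,
\[
\P\bigl(H(\eta)\setminus G(A;\eta)\bigr)\le6m\,e^{-cp\eta^2N/A}.
\]
\end{prop}

By \eqref{Eq:S0}, the form $S_0$ is positive definite. Choose linear
coordinates on the functions on $\Y$ in which $S_0(g)=|g|^2$ is the squared
Euclidean norm. In these coordinates $U_s(g)=\xi_s\cdot g$ for a random
vector $\xi_s\in\mathbb R^m$. Note that
$\E_\pi(\xi_s\cdot g)^2=|g|^2$.

\begin{lem}\label{Lem:Mom}
There are absolute constants $c_1>0$ and $C_1\ge1$ such that, whenever
$|g|=1$ and $i,j\in\{0,1,2\}$,
\[
\E_\pi\Bigl[(\xi_{iA}\cdot g)^2\exp\bigl(c_1p|\xi_{jA}|^2\bigr)\Bigr]\le C_1 .
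\]
\end{lem}

\begin{proof}
For a power of two $L\le A$, let $T_L$ be the vector representing the linear
functional $h\mapsto\frac1A\sum_{i=1}^Lh(Y_i)$. Thus $T_A=\xi_0$. For integers
$r\ge0$ put
\[
\mu_r(L)=\max_x\E_x|T_L|^r,\qquad
\omega_r(L)=\E_\pi\bigl[(T_L\cdot g)^2|T_L|^r\bigr],\qquad
b_L=3\sqrt{\frac{L}{Ap}}.
\]
We bound $\mu_2$ directly, and the other moments by doubling $L$.

\emph{Step 1: $|T_1|\le b_1$ and $\mu_2(L)\le b_L^2$.} If $|h|=1$, then
$\|h\|_\nu^2\le A$ by \eqref{Eq:S0}, so $\max|h|\le\sqrt{A/p}$. This gives the
first claim. For the second, let
\[
\ell(x)=\sum_{i=1}^L\frac{\one\{X_i=x\}}{\pi(x)},\qquad
\zeta(y)=\sum_{i=1}^L\frac{\one\{Y_i=y\}-W(X_i,y)}{\nu(y)}.
\]
Then $A\,T_L\cdot h=\langle\zeta,h\rangle_\nu+\langle\ell,Wh\rangle_\pi$. By
Cauchy--Schwarz and \eqref{Eq:S0},
\begin{equation}\label{Eq:Split}
A|T_L|\le\sqrt A\,\|\zeta\|_\nu+\langle\ell,K\ell\rangle_\pi^{1/2}.
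\end{equation}
Given the chain, the summands of $\zeta$ are independent and centered, so
$\E_x\|\zeta\|_\nu^2\le L/p$. Also $\|\ell\|_\pi^2\le L^2/p$. Finally,
\[
\langle\ell,(I-P)\ell\rangle_\pi=\sum_{i,j=1}^L\Lambda(X_i,X_j),
\qquad\text{where}\quad\Lambda(v,w)=\frac{(I-P)(v,w)}{\pi(w)}.
\]
The kernel $\Lambda$ is symmetric and has nonnegative diagonal, and
\[
\sum_{j=i}^L\E_x\bigl[\Lambda(X_j,X_i)\mid X_i=w\bigr]
=\sum_{d=0}^{L-i}\frac{P^d(w,w)-P^{d+1}(w,w)}{\pi(w)}\le\frac1p .
\]
Hence $\E_x\langle\ell,K\ell\rangle_\pi\le L^2/p+2AL/p\le3AL/p$. Since
$1+\sqrt3<3$, the claim follows from \eqref{Eq:Split}.

\emph{Step 2: for $r\ge1$,}
\begin{equation}\label{Eq:mu}
\mu_r(L)\le a_rb_L^r,\qquad\text{where}\quad a_r=25^{r-1}r^{-2}\sqrt{r!}\,.
\end{equation}
As $a_r\ge1$, Step 1 gives this when $r\le2$ or $L=1$. Suppose it holds at $L$
for all $r$. Write $T_{2L}=T+T'$, where $T$ and $T'$ come from the first and
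second halves of the block. The Markov property gives
$\E_x[|T'|^j\mid\F_L]\le\mu_j(L)$. We use the elementary bounds
\begin{equation}\label{Eq:Binom}
\binom rj\sqrt{j!\,(r-j)!}\le2^{r/2}\sqrt{r!},\qquad
\sum_{j=1}^{r-1}\frac{r^2}{j^2(r-j)^2}\le4\sum_{j\ge1}\frac1{j^2}<7 .
\end{equation}
For $r\ge3$ they yield
\[
\mu_r(2L)\le\sum_{j=0}^r\binom rj\mu_j(L)\mu_{r-j}(L)
\le\Bigl(2+\frac7{25}2^{r/2}\Bigr)a_rb_L^r\le2^{r/2}a_rb_L^r=a_rb_{2L}^r .
\]
This proves \eqref{Eq:mu}. In particular, $\mu_r(L)\le\sqrt{r!}\,(25b_L)^r$ for
all $r\ge0$.

\emph{Step 3: for $r\ge0$,}
\begin{equation}\label{Eq:omega}
\omega_r(L)\le\frac LA\sqrt{r!}\,(1250\,b_L)^r .
\end{equation}
With $f=Wg$, we have
\[
\frac{A^2\omega_0(L)}L=\|g\|_\nu^2+2\sum_{d=1}^{L-1}\Bigl(1-\frac dL\Bigr)
\langle f,P^df\rangle_\pi .
\]
This is nondecreasing in $L$, because $P$ has no negative eigenvalues. Since
$\omega_0(A)=1$, we get \eqref{Eq:omega} for $r=0$. The case $L=1$ then follows
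from $|T_1|\le b_1$.

Suppose \eqref{Eq:omega} holds at $L$ for all $r$, and let $r\ge1$. Under
$\P_\pi$, the conditional expectation of $|T|^j$, given all states and symbols
after time $L$, is also at most $\mu_j(L)$. Indeed, the chain is reversible,
and $T$ does not depend on the order of the symbols in its block. Put
$v=T\cdot g$ and $v'=T'\cdot g$. Then
\[
\omega_r(2L)\le\sum_{j=0}^r\binom rj\E_\pi\bigl[(v+v')^2|T|^j|T'|^{r-j}\bigr].
\]
Bound $(v+v')^2$ by $\frac54v^2+5v'^2$ when $j=r$, by $5v^2+\frac54v'^2$ when
$j=0$, and by $2v^2+2v'^2$ otherwise. Conditioning on the past in the terms
with $v^2$, and on the future in those with $v'^2$, gives
\[
\omega_r(2L)\le\frac52\,\omega_r(L)
+10\sum_{j=0}^{r-1}\binom rj\omega_j(L)\mu_{r-j}(L).
\]
By Step 2, \eqref{Eq:Binom}, and $\sum_{i\ge1}50^{-i}=1/49$, this is at most
\[
\Bigl(\frac52+\frac{10}{49}2^{r/2}\Bigr)\frac LA\sqrt{r!}\,(1250\,b_L)^r .
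\]
The first factor is at most $2\cdot2^{r/2}$ for $r\ge1$, which proves
\eqref{Eq:omega}.

Now take $L=A$, so that $b_L=3/\sqrt p$. The expectation of
$(\xi_{iA}\cdot g)^2|\xi_{jA}|^r$ under $\P_\pi$ equals $\omega_r(A)$ if $i=j$.
Otherwise it is at most $\mu_r(A)$, by conditioning on the past or on the
future. In both cases it is at most $\sqrt{r!}\,(C/\sqrt p)^r$. Expand the
exponential in the statement and use $\sqrt{(2l)!}\le2^l\,l!$. The resulting
series is bounded by a convergent geometric series when $c_1$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Conc}]
Fix $k\in\{0,1,2\}$ and a sign, and let
\[
\Gamma_s=\pm\tfrac12\bigl(\xi_s\xi_{s+kA}^{\mathsf T}
+\xi_{s+kA}\xi_s^{\mathsf T}\bigr).
\]
We write $\preceq$ for the positive semidefinite order. There are six choices
of $k$ and the sign, so it is enough to show that on $H(\eta)$, outside an
event of probability $me^{-cp\eta^2N/A}$,
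\begin{equation}\label{Eq:Goal}
\frac1N\sum_{s=N}^{2N-1}\Gamma_s\preceq\E_\pi\Gamma_0+\eta I .
\end{equation}

Set $C_2=2C_1/c_1$ and $u=\eta p/(8C_2)$, so that $u\le c_1p/2$. Define
\[
F(x)=\E_x\Gamma_0,\qquad
V(x)=u^{-2}\E_x\bigl[e^{u\Gamma_0}-I-u\Gamma_0\bigr]\succeq0 .
\]
Let $R=\max\{|\xi_0|,|\xi_{kA}|\}$, let $|g|=1$, and let
$Q=\frac12\bigl((\xi_0\cdot g)^2+(\xi_{kA}\cdot g)^2\bigr)$. Then
\[
\E_\pi Q=1,\qquad |g\cdot\Gamma_0g|\le Q,\qquad
\|\Gamma_0\|\le R^2,\qquad|\Gamma_0g|^2\le R^2Q .
\]
Using $e^z-1-z\le\frac12z^2e^{|z|}$ and Lemma~\ref{Lem:Mom}, we find
\[
\sum_x\pi(x)\,g\cdot V(x)g\le\frac12\E_\pi\bigl[QR^2e^{uR^2}\bigr]
\le\frac1{c_1p}\E_\pi\bigl[Qe^{c_1pR^2}\bigr]\le\frac{C_2}p .
\]
Also $\sum_x\pi(x)|g\cdot F(x)g|\le1$. Therefore, on $H(\eta)$,
\begin{equation}\label{Eq:OnH}
\sum_x\hat\pi(x)F(x)\preceq\E_\pi\Gamma_0+\frac\eta2I,\qquad
u\sum_x\hat\pi(x)V(x)\preceq\frac\eta4I .
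\end{equation}

The matrix $\Gamma_s$ is $\F_{s+3A}$-measurable. Since $\log M\preceq M-I$ for
positive definite $M$,
\[
\log\E\bigl[e^{u\Gamma_s}\mid\F_s\bigr]\preceq uF(X_s)+u^2V(X_s).
\]
For each residue $i$ modulo $3A$, let $Z_i$ be the sum of
$u\Gamma_s-uF(X_s)-u^2V(X_s)$ over $N\le s<2N$ with $s\equiv i$.
Theorem~\ref{Thm:Tro} and the monotonicity of $\tr\exp$ give
$\E\tr e^{Z_i}\le m$. As $\tr\exp$ is convex, the average $\bar Z$ of the $3A$
matrices $Z_i$ also satisfies $\E\tr e^{\bar Z}\le m$. Thus, with probability
at least $1-me^{-z}$, we have $\bar Z\preceq zI$, that is,
\[
\frac1N\sum_{s=N}^{2N-1}\Gamma_s\preceq\sum_x\hat\pi(x)\bigl(F(x)+uV(x)\bigr)
+\frac{3Az}{uN}I .
\]
Take $z=\eta uN/(12A)=p\eta^2N/(96C_2A)$ and apply \eqref{Eq:OnH} to obtain
\eqref{Eq:Goal}.
\end{proof}

We now define an estimate of $\theta_A=\lambda^A$. For $0<\eta<1/2$, let
\begin{equation}\label{Eq:Pencil}
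\hat\theta_A(\eta)=\max_{\dim E=2}\ \min_{g\in E\setminus\{0\}}\
\frac{\widehat S_2(g)-2\eta\widehat S_0(g)}
{\widehat S_1(g)+2\eta\widehat S_0(g)},
\end{equation}
where $E$ ranges over subspaces of functions on $\Y$. This is the second
largest generalized eigenvalue of a pair of $m\times m$ matrices. We set
$\hat\theta_A(\eta)=0$ if the denominator is not positive definite, or if
$A>N$. Let
\[
\kappa_A=1+\frac1{A\rho^2}.
\]

\begin{lem}\label{Lem:Pencil}
Suppose that $\gamma\le1/2$ and the gap is $\rho$-visible. On $G(A;\eta)$,
\[
\theta_A-\frac{8\eta\kappa_A}{\theta_A}\le\hat\theta_A(\eta)\le\theta_A .
\]
\end{lem}

\begin{proof}
Let $\mathsf N$ and $\mathsf D$ be the numerator and denominator in
\eqref{Eq:Pencil}. On $G(A;\eta)$ we have
$\eta S_0<2\eta\widehat S_0\le3\eta S_0$ at every nonzero function, and so
\begin{equation}\label{Eq:ND}
S_2-4\eta S_0\le\mathsf N\le S_2,\qquad
0\le S_1<\mathsf D\le S_1+4\eta S_0 .
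\end{equation}
Every two-dimensional space contains a nonzero $g$ with $\nu(g)=0$. For this
$g$ we have $\pi(Wg)=0$, so $S_2(g)\le\theta_AS_1(g)$ by \eqref{Eq:S12}. Hence
$\mathsf N(g)\le\theta_A\mathsf D(g)$, which gives the upper bound.

For the lower bound, let $E$ consist of the functions $h=a+bg_\star$, with
$g_\star$ as in \eqref{Eq:Vis}. Note that $\nu(g_\star)=\pi(Wg_\star)=0$. By
\eqref{Eq:S12} and \eqref{Eq:S0},
\[
S_1(h)=a^2+\psi(\lambda)b^2\ge\theta_A(a^2+b^2),\quad
S_2(h)\ge\theta_AS_1(h),\quad S_0(h)\le\kappa_A(a^2+b^2).
\]
Then \eqref{Eq:ND} gives
\[
\theta_A\mathsf D(h)-\mathsf N(h)\le8\eta S_0(h)
\le\frac{8\eta\kappa_A}{\theta_A}S_1(h)
\le\frac{8\eta\kappa_A}{\theta_A}\mathsf D(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Put $\eta_A=\ep/(200\kappa_A)$ and $\hat\theta_A=\hat\theta_A(\eta_A)$. Call $A$
\emph{short} if $\hat\theta_A\ge0.4$. The estimator is defined as follows.

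Start with $A=A_0$, the least power of two that is at least $\rho^{-2}$. If
$A_0$ is short, replace $A$ by $2A$ for as long as $2A$ is short. If $A_0$ is
not short, halve $A$ until it is short. Return
$\tilde\gamma=1-\hat\theta_A^{1/A}$. (If no short value is found, return $1$.)

Let $B$ be the largest power of two with $\theta_B\ge1/2$. It exists because
$\gamma\le1/2$. From $1/2\le e^{-\gamma B}$ and
$1-2B\gamma\le\theta_{2B}<1/2$ we get
\[
\frac1{4\gamma}\le B\le\frac1\gamma .
\]
Let $\mathcal A$ be the set of powers of two from $\min\{A_0,B\}$ to
$\max\{A_0,4B\}$, and let $G=\bigcap_{A\in\mathcal A}G(A;\eta_A)$.

We first show that $\P(G)\ge1-\delta$. Write
$D=\frac1\gamma+\frac\gamma{\rho^4}$, and note that $D\ge2\rho^{-2}$. Every
$A\in\mathcal A$ satisfies
\[
A\le4D,\qquad\frac1{A\rho^4}\le4D,\qquad
\kappa_A^2\le\Bigl(2+\frac{4\gamma}{\rho^2}\Bigr)^2\le32\gamma D .
\]
In particular $A\le N$, by \eqref{Eq:t}. Since
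$A\kappa_A^2\le2A+2/(A\rho^4)$, summing two geometric series gives
$\sum_{A\in\mathcal A}A\kappa_A^2\le32D$. Now $e^{-z/w}\le we^{-z}$ for
$0<w\le1\le z$. Applying this with $w=A\kappa_A^2/(32D)$, we deduce from
Proposition~\ref{Prop:Conc} that
\[
\sum_{A\in\mathcal A}\P\bigl(H(\eta_A)\setminus G(A;\eta_A)\bigr)
\le6m\,e^{-cp\ep^2N/D}.
\]
Next let $\eta_\star=\min_{A\in\mathcal A}\eta_A$, so that
$\gamma\eta_\star^2\ge c\ep^2/D$ and $H(\eta_\star)\subseteq H(\eta_A)$ for
every $A\in\mathcal A$. By \eqref{Eq:t},
$P^N(x,y)/\pi(y)\le1+\lambda^N/p\le2$ for all $x$ and $y$. Thus
Theorem~\ref{Thm:Lez} gives, from any initial state,
\[
\P\bigl(H(\eta_\star)^c\bigr)\le Cn\,e^{-cp\ep^2N/D}.
\]
The last two bounds add up to at most $\delta$ if the constant in
\eqref{Eq:t} is large enough.

Assume now that $G$ occurs. By Lemma~\ref{Lem:Pencil},
\begin{equation}\label{Eq:Good}
\theta_A-\frac{\ep}{25\,\theta_A}\le\hat\theta_A\le\theta_A
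\qquad\text{for all }A\in\mathcal A .
\end{equation}
If $A\in\mathcal A$ and $A\le B$, then $\hat\theta_A\ge0.42$, so $A$ is short.
If $A\in\mathcal A$ and $A\ge4B$, then $\theta_A<1/4$, so $A$ is not short.
The search therefore stays in $\mathcal A$ and ends at a short value
$A\in\{B,2B\}$. For this value,
\[
0.4\le\hat\theta_A\le\theta_A\le\theta_B<2^{-1/2},\qquad
\theta_A-\hat\theta_A\le\ep/10 .
\]
Write $\hat\theta_A=\theta_A^{\,\alpha}$. Then
\[
1\le\alpha=1+\frac{\log(\theta_A/\hat\theta_A)}{\log(1/\theta_A)}
\le1+\frac{\ep/4}{\log\sqrt2}\le1+\ep .
\]
Since $\tilde\gamma=1-(1-\gamma)^\alpha$, Bernoulli's inequality gives
$\gamma\le\tilde\gamma\le(1+\ep)\gamma$.
\end{proof}

\begin{rmk}
If $p$ is known, then $\rho$ need not be. Take
$\eta_A^2=CA\log(t/\delta)/(pt)$, and use the largest short $A$ among those
with $\eta_A<1/2$. Only the values $A\ge B$ now matter. For these
$\gamma\ge1/(4A)$, so Theorem~\ref{Thm:Lez} and Proposition~\ref{Prop:Conc}
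show that all the events $G(A;\eta_A)$ occur with probability at least
$1-\delta$. The conclusion of Theorem~\ref{Thm:Upper} follows as before,
provided that \eqref{Eq:t} holds with $\log(t/\delta)$ as its logarithmic
factor.
\end{rmk}

\section{Proof of Theorem \ref{Thm:Lower}}

Let $\X=\Y=\{1,\dots,n\}$. For each $\sigma:\X\to\{-1,1\}$ with
$\sigma(2i)=-\sigma(2i-1)$ for all $i\le n/2$, define
\[
P_\sigma(x,y)=\frac{1+\lambda\sigma(x)\sigma(y)}n,\qquad\lambda=1-\gamma .
\]
This is a symmetric stochastic matrix with positive entries. Its nonzero
eigenvalues are $1$ and $\lambda$. We use the second moment method.

The process $Z_s=\sigma(X_s)$ is a stationary symmetric two-state chain with
$\E[Z_0Z_1]=\lambda$, and its law does not depend on $\sigma$. Given this
process, the $Y_s$ are independent, and $Y_s=y$ with probability
$(1+\rho Z_s\sigma(y))/n$. Let $J=\lfloor t/A\rfloor$, and let $\E_0$ denote
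expectation under the uniform measure on $\Y^J$. The density of
$(Y_A,\dots,Y_{JA})$ with respect to that measure is
\[
L_\sigma(y_1,\dots,y_J)=\E\prod_{j=1}^J\bigl(1+\rho Z_{jA}\sigma(y_j)\bigr).
\]
Let $Z'$ be an independent copy of $Z$, and put $\chi_j=Z_{jA}Z'_{jA}$. Since
$\sigma$ and $\sigma'$ have mean zero,
\[
\E_0[L_\sigma L_{\sigma'}]=\E\prod_{j=1}^J(1+\rho^2\alpha\chi_j),
\qquad\text{where}\quad\alpha=\frac1n\sum_y\sigma(y)\sigma'(y).
\]
Expand the product. Terms with an odd number of factors $\chi_j$ have mean
zero. With $\beta=\lambda^{2A}$ and $j_1<\dots<j_{2r}$,
\[
\E[\chi_{j_1}\cdots\chi_{j_{2r}}]
=\beta^{(j_2-j_1)+\dots+(j_{2r}-j_{2r-1})}.
\]
There are at most $J^r/r!$ choices of $j_1,j_3,\dots,j_{2r-1}$. Summing over
each of the $r$ differences contributes a factor of at most
$\beta/(1-\beta)$. This is at most $1/(2A\gamma)$, because
$\beta^{-1}\ge e^{2A\gamma}\ge1+2A\gamma$. Hence
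\[
\E_0[L_\sigma L_{\sigma'}]\le e^{a\alpha^2},\qquad\text{where}\quad
a=\frac{t\rho^4}{2A^2\gamma}\le\frac n{40}.
\]

Now choose $\sigma$ and $\sigma'$ independently and uniformly. Then $\alpha$
is an average of $n/2$ independent random signs, so
$\E e^{v\alpha}\le e^{v^2/n}$ for all real $v$. If $\mathcal N$ is an
independent standard Gaussian, then
\[
\E e^{a\alpha^2}=\E e^{\sqrt{2a}\,\mathcal N\alpha}
\le\E e^{2a\mathcal N^2/n}=\Bigl(1-\frac{4a}n\Bigr)^{-1/2}\le(0.9)^{-1/2}.
\]
Let $\bar L$ be the average of $L_\sigma$ over $\sigma$. The total-variation
distance in the theorem is
\[
\frac12\E_0|\bar L-1|\le\frac12\bigl(\E_0\bar L^2-1\bigr)^{1/2}
\le\frac12\bigl((0.9)^{-1/2}-1\bigr)^{1/2}<\frac18 .
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ANG}
K.~Abraham, Z.~Naulet, and E.~Gassiat.
Fundamental limits for learning hidden Markov model parameters.
arXiv:2106.12936, 2021.

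\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A spectral algorithm for learning hidden Markov models.
\emph{J. Comput. System Sci.}, 78:1460--1480, 2012.

\bibitem{HKLPS}
D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, and C.~Szepesv\'ari.
Mixing time estimation in reversible Markov chains from a single sample path.
arXiv:1708.07367, 2017. Journal version, with G.~Wolfer, in
\emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{HKS}
D.~Hsu, A.~Kontorovich, and C.~Szepesv\'ari.
Mixing time estimation in reversible Markov chains from a single sample path.
arXiv:1506.02903, 2015.

\bibitem{HKKV}
Q.~Huang, S.~M. Kakade, W.~Kong, and G.~Valiant.
Recovering structured probability matrices.
arXiv:1602.06586, 2016.

\bibitem{KN}
I.~Kaddouri and M.~Ndaoud.
Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov
models. arXiv:2610.09123, 2026.

\bibitem{LP}
D.~A. Levin and Y.~Peres.
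Estimating the spectral gap of a reversible Markov chain from a short
trajectory. arXiv:1612.05330, 2016.

\bibitem{Lez}
P.~Lezaud.
Chernoff-type bound for finite Markov chains.
\emph{Ann. Appl. Probab.}, 8:849--867, 1998.

\bibitem{LW}
M.~L\"uscher and U.~Wolff.
How to calculate the elastic scattering matrix in two-dimensional quantum
field theories by numerical simulation.
\emph{Nuclear Phys. B}, 339:222--252, 1990.

\bibitem{Pau}
D.~Paulin.
Concentration inequalities for Markov chains by Marton couplings and spectral
methods. \emph{Electron. J. Probab.}, 20, 2015.

\bibitem{Tro}
J.~A. Tropp.
Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.}, 16:262--270, 2011.

\bibitem{WK}
G.~Wolfer and A.~Kontorovich.
Improved estimation of relaxation time in non-reversible Markov chains.
arXiv:2209.00175, 2022.

\bibitem{ZW}
Y.~Zhang and N.~Weinberger.
Mean estimation in high-dimensional binary Markov Gaussian mixture models.
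arXiv:2206.02455, 2022.

\end{thebibliography}

\end{document}
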